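\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Cn{\mathsf{C}_\nu}
\def\eps{\varepsilon}
\def\tr{\operatorname{tr}}
\def\ke{k_\varepsilon}
\def\kt{k_{\operatorname{tr}\varepsilon}}
\def\bfk{\mathbf{k}}
\def\bfu{\mathbf{u}}
\def\bfv{\mathbf{v}}
\def\bfq{\mathbf{q}}
\def\bfr{\mathbf{r}}
\def\bfe{\mathbf{e}}
\def\bfU{\mathbf{U}}
\def\bfW{\mathbf{W}}
\def\bfZ{\mathbf{Z}}
\def\bfB{\mathbf{B}}
\def\bfP{\mathbf{P}}
\def\e{\mathrm{e}}
\def\b{\mathrm{b}}
\def\fa{\mathfrak{a}}
\def\cP{\mathcal{P}}
\def\cK{\mathcal{K}}
\def\cD{\mathcal{D}}
\def\cR{\mathcal{R}}
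\def\cV{\mathcal{V}}
\def\d{\,\mathrm{d}}
\newcommand{\en}[1]{\|#1\|_\zeta}
\newcommand{\av}[1]{\langle #1\rangle}

\title[Kernels in slender viscoelastic beams]{Limits to determining kernels in slender viscoelastic beams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this work, we study how well the deviatoric and hydrostatic kernels of a three-dimensional isotropic cantilever can be recovered from its tip displacements under bending and extension. The cross-section is doubly symmetric, the relative thickness $h$ tends to zero, and time is measured on the scale of the bending oscillations. The true material obeys a fractional Kelvin--Voigt law with positive Poisson ratio. Among completely monotone kernels comparable to the true ones, the worst-case error tends to zero if and only if the noise level is $o(h)$. Outside this class, we construct a second material, with negative instantaneous Poisson ratio, whose kernels keep a fixed distance from the true ones. For smooth loads, its data differ from the true data by $O(h^N)$ for every $N$. Its kernels are positive, decreasing, and convex on a short time interval independent of $h$.
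\end{abstract}
\maketitle

\section{Introduction}
In polymers and soft tissues, the stress depends on the whole history of the deformation. For an isotropic material, this dependence is described by two functions of time, a deviatoric and a hydrostatic kernel. They have to be inferred from the motion of a specimen, which is often a thin beam. Experience shows that the hydrostatic response is hard to obtain by such indirect means; see the review~\cite{TKE}.

In this work, we ask how the attainable accuracy depends on the thickness of the specimen. Our starting point is the method of Kaltenbacher, Khristenko, Nikoli\'c, Rajendran, and Wohlmuth~\cite{KKNRW}. They show uniqueness for idealized excitations that activate one kernel each, and expect longitudinal and shear forces to come close to this situation. They then fit both kernels to the tip displacements of a slender cantilever under extension and bending, and report that the problem seems mildly ill-posed. We prove that this pair of experiments degenerates as the relative thickness $h$ tends to zero, for every reconstruction method. For doubly symmetric cross-sections, and on the time scale of the bending oscillations, the results are as follows.
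\begin{itemize}
\item For sufficiently smooth loads, any pair of completely monotone kernels can be replaced by a law with a single kernel, at the cost of an $O(h)$ change in the data (Proposition~\ref{prop:one}).
\item Let the true material be a fractional Kelvin--Voigt solid with positive Poisson ratio. Among comparable completely monotone kernels, noise of size $\delta$ causes a worst-case error of at least $c\min\{1,\delta/h\}$. This threshold is sharp: for every nonzero load and every observation time, the error tends to zero exactly when $\delta=o(h)$ (Theorem~\ref{thm:threshold}). If bending is replaced by torsion, $\delta=o(1)$ suffices (Proposition~\ref{prop:torsion}).
\item Without complete monotonicity, no power of $h$ is a sufficiently small noise level. The same material has an auxetic twin, that is, one with negative instantaneous Poisson ratio, whose data for smooth loads agree with the true data to all orders in $h$ (Theorem~\ref{thm:twin}). The twin kernels are monotone to any prescribed finite order and satisfy the coercivity assumption of~\cite{KKNRW} if the observation time is short, or if the true Poisson ratio is constant and small (Proposition~\ref{prop:monotone}).
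\end{itemize}
The reason is that, to first order in $h$, the Poisson ratio enters the data only through a boundary layer at the clamp. Under extension, this layer stiffens the beam for both signs of the Poisson ratio.

For a fixed body, kernel identification has been studied in, e.g.,~\cite{AP,Janno,LR,Pandolfi}; see~\cite{KR} for fractional damping terms and~\cite{JKLN} for a recent inversion scheme for rheometer data. We are not aware of stability or instability results for this problem that track the thickness. It is classical that bending and stretching of a rod are governed by Young's modulus at leading order. We refer to~\cite{RV} for Kelvin--Voigt rods and to~\cite{CVZ,IV} for error estimates in elasticity. Boundary layers at a clamped end are also classical~\cite{GG,Panasenko}. Our expansion follows this tradition, but has to be uniform in complex moduli and frequencies. We use Toupin's argument for exponential decay~\cite{Toupin} and a spectral representation of the kind known from the Cosserat spectrum and from composites~\cite{GP,Mikhlin}. The new results are the sharp noise threshold and the twin.

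The paper is structured as follows. Section~\ref{sec:model} sets up the model and the inverse problem. Section~\ref{sec:layer} treats the boundary layer, and Section~\ref{sec:forward} the expansion of the tip displacements. We prove the threshold in Section~\ref{sec:inverse} and construct the twin in Section~\ref{sec:twin}. Two auxiliary proofs are given in the appendix.

\section{Modeling and problem setup}\label{sec:model}
Let $\omega\subset\R^2$ be a bounded connected Lipschitz domain that is symmetric with respect to both coordinate axes. We write $y=(y_2,y_3)$ for its points, $y^\perp=(-y_3,y_2)$, and $\av{\cdot}_\omega$ for the mean over $\omega$, and we normalize $\av{y_2^2}_\omega=1$. For $0<h\le 1/2$, the beam occupies
\[
\Omega_h=(0,1)\times h\omega,\qquad x=(x_1,hy).
\]

\subsection{The viscoelastic beam model}
Let $\eps(\bfu)$ be the symmetric gradient and $\eps_d=\eps-\frac13\mathbb I\tr\eps$. Given known constants $G_0,K_0>0$ and kernels $\bfk=(\ke,\kt)$, we consider
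\begin{equation}\label{pde}
\left\{\begin{aligned}
&h^2\bfu_{tt}=\operatorname{div}\bm\sigma,\\
&\bm\sigma=G_0\eps_d(\bfu)+K_0\mathbb I\tr\eps(\bfu)+\ke*\eps_d(\bfu_t)+\kt*\mathbb I\tr\eps(\bfu_t),\\
&\bfu|_{x_1=0}=0,\qquad \bm\sigma n|_{x_1=1}=\ell(t)\bfq,\qquad \bm\sigma n=0\ \text{on the lateral surface},\\
&(\bfu,\bfu_t)|_{t=0}=(0,0).
\end{aligned}\right.
\end{equation}
The density $h^2$ keeps the bending periods of order one; a constant factor in it can be absorbed in the moduli and the load. Extension and bending correspond to $\bfq^\e=\bfe_1$ and $\bfq^\b=h\bfe_2$. The data are the mean tip displacements of the two solutions,
\[
F_h(\bfk)=\bigl(L^\e(\bfu^\e),L^\b(\bfu^\b)\bigr)\ \text{ on }(0,T),\qquad L^i(\bfv)=\av{\bfq^i\cdot\bfv|_{x_1=1}}_\omega .
\]
With these factors both signals are of order one, so absolute and relative noise levels are comparable.

\subsection*{Assumptions on the kernels}
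All kernels are real and locally integrable on $[0,\infty)$. A kernel is completely monotone if $k(t)=\int_{[0,\infty)}e^{-\lambda t}\d\mu(\lambda)$ with a measure $\mu\ge0$. The true material is
\begin{equation}\label{truth}
\bfk^\dagger(t)=(a_1,a_2)\frac{t^{-\alpha}}{\Gamma(1-\alpha)},\qquad 0<\alpha<1,\quad 0<a_1<3a_2,\quad G_0<3K_0 .
\end{equation}
The last two conditions say that its Poisson ratio is positive. We fix $\Lambda$ with $\Lambda^{-1}<a_1,a_2<\Lambda$. The class $\cK_\Lambda$ consists of all pairs of completely monotone kernels whose Laplace transforms satisfy
\[
\Lambda^{-1}s^\alpha\le s\hat k(s)\le\Lambda s^\alpha\qquad\text{for real } s\ge1 .
\]

\begin{remark}
Up to normalization, \eqref{pde} and $F_h$ are the model and the measurements of~\cite[Section~6]{KKNRW}. There $\omega$ is a rectangle, $h=0.1/\sqrt{12}$, and about one bending period is observed. The target in the first test of that paper approximates \eqref{truth} with $\alpha=0.3$ and $a_1=a_2=1$. Our constants are not explicit, so we make no quantitative claim about those particular computations.
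\end{remark}

\subsection{The inverse problem}
We measure the information in data with noise level $\delta$ by
\[
\mathcal E_h(\delta)=\sup\bigl\{\|\bfk-\bfk^\dagger\|_{L^1(0,T)}:\ \bfk\in\cK_\Lambda,\ \|F_h(\bfk)-F_h(\bfk^\dagger)\|_{L^2(0,T)}\le\delta\bigr\}.
\]
Each such $\bfk$ can produce the same noisy data as $\bfk^\dagger$. Hence every reconstruction method has a worst-case error of at least $\mathcal E_h(\delta)/2$ on $\cK_\Lambda$.

\subsection{Notation and theoretical preliminaries}
Constants in $\lesssim$, $\asymp$, and $O(\cdot)$, as well as $c,C>0$, never depend on $h$. We write $\av{\cdot}$ for the mean over $\Omega_h$ and $\|\bfv\|^2=\av{|\bfv|^2}$. Products of complex vectors and tensors are bilinear. We set
\[
V_h=\{\bfv\in H^1(\Omega_h)^3:\bfv|_{x_1=0}=0\},\qquad S(\vartheta,R)=\{s:|\arg s|\le\vartheta,\ |s|\ge R\}.
\]
The cut plane is $\C\setminus(-\infty,0]$. With a pair $\bfk$ we associate the functions
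\[
G=G_0+s\hat k_\eps,\quad K=K_0+s\hat k_{\tr\eps},\quad J=\frac{2}{3G}+\frac1{9K},\quad \nu=\frac{3K-G}{6K+G},\quad \zeta=s^2J .
\]
Thus $1/J$ is the complex Young modulus, $\nu$ is the complex Poisson ratio, and
\begin{equation}\label{GK}
GJ=\frac1{1+\nu},\qquad KJ=\frac1{3(1-2\nu)} .
\end{equation}
A dagger marks the functions belonging to $\bfk^\dagger$. We put $J_0=\frac2{3G_0}+\frac1{9K_0}$. By \eqref{truth}, $\nu^\dagger>0$ on $[0,\infty)$, and $\nu^\dagger(s)$ tends to $\nu_\infty=\frac{3a_2-a_1}{6a_2+a_1}\in(0,\frac12)$ as $s\to\infty$.

For complex numbers $\zeta$ and $\nu$, let
\[
\Cn\eps=\frac{\eps_d}{1+\nu}+\frac{\mathbb I\tr\eps}{3(1-2\nu)},\qquad
\fa(\bfu,\bfv)=\av{\Cn\eps(\bfu):\eps(\bfv)+\zeta h^2\bfu\cdot\bfv},
\]
and $\en{\bfv}^2=\|\eps(\bfv)\|^2+|\zeta|h^2\|\bfv\|^2$. For $0<\gamma<1$, we denote by $\cP_\gamma$ the set of all $(\zeta,\nu)$ such that
\begin{itemize}
\item $|\zeta|\ge\gamma$, and $|1+\nu|$ and $|1-2\nu|$ lie in $[\gamma,1/\gamma]$;
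\item $\zeta$, $(1+\nu)^{-1}$, and $(1-2\nu)^{-1}$ lie in a common cone $\{z:\Re(e^{i\varphi}z)\ge\gamma|z|\}$.
\end{itemize}
This cone also contains $3=2\overline{(1+\nu)}+\overline{(1-2\nu)}$. In particular, $|\arg\zeta|\le2\arccos\gamma<\pi$ on $\cP_\gamma$, and $\nu$ stays in a compact subset of
\[
\cD=\C\setminus\bigl((-\infty,-1]\cup[\tfrac12,\infty)\bigr).
\]
On $\cP_\gamma$, the form $\fa$ is bounded with respect to $\en{\cdot}$, and $\Re(e^{i\varphi}\fa(\bfv,\bar\bfv))\ge\gamma^2\en{\bfv}^2$. By Korn's inequality and the Lax--Milgram lemma, there is a unique $\bfv^i_h\in V_h$ with $\fa(\bfv_h^i,\cdot)=L^i$ on $V_h$. We define the holomorphic functions
\[
\Phi^i_h(\zeta,\nu)=L^i(\bfv_h^i),\qquad H_h^i(s)=J(s)\,\Phi_h^i(\zeta(s),\nu(s)),\qquad i\in\{\e,\b\}.
\]

The Laplace transform of \eqref{pde} reads $\fa(\hat\bfu,\cdot)=\hat\ell JL^i$. For all kernels below, this equation is uniquely solvable in a right half-plane, with polynomial bounds in $s$. The solution of \eqref{pde} is understood as the inverse Laplace transform. Thus $F_h(\bfk)=H_h(\partial_t)\ell$, where $X(\partial_t)$ denotes the causal convolution operator with symbol $X$. If $X$ is holomorphic for $\Re s\ge\sigma>0$, causality and Plancherel's theorem give
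\begin{equation}\label{planch}
\|X(\partial_t)\ell\|_{L^2(0,T)}\le e^{\sigma T}\sup_{\Re s\ge\sigma}|s^{-m}X(s)|\;\|\ell^{(m)}\|_{L^2(0,T)}
\end{equation}
for all $\ell\in H^m(0,T)$ with $\ell^{(j)}(0)=0$, $0\le j<m$.

\subsection*{Auxiliary results}
We use the following consequence of~\cite[Theorem~6.2]{SSV}. A function $f$ equals $s\hat k$ for a completely monotone kernel $k$ if and only if it is holomorphic in the cut plane and
\begin{equation}\label{cbf}
f\ge0\ \text{on }(0,\infty),\qquad \Im f(s)\ge0\ \text{for }\Im s>0,\qquad f(s)=o(s)\ \text{as }s\to+\infty .
\end{equation}
The next lemma is proved in the appendix.

\begin{lemma}\label{lem:moduli}
Let $\bfk$ be a pair of completely monotone kernels and let $\vartheta<\pi$.
\begin{enumerate}
\item[(i)] For $\Im s>0$, the arguments of $G$, $K$, and $1/J$ lie in $[0,\arg s]$. For $|\arg s|\le\vartheta$, we have $|G(s)|\asymp G(|s|)$ and $|K(s)|\asymp K(|s|)$. For $\Re s\ge1$, we have $|J|\lesssim1$ and $(\zeta,\nu)\in\cP_{c/|s|}$.
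\item[(ii)] Let $\bfk\in\cK_\Lambda$. On $S(\vartheta,1)$, we have $|G|\asymp|K|\asymp|J|^{-1}\asymp|s|^\alpha$, and $\nu$ stays in a compact subset of $\cD$. Moreover, $(\zeta,\nu)\in\cP_\gamma$ for $\Re s\ge1$. The constants, the compact set, and $\gamma$ are uniform on $\cK_\Lambda$.
\end{enumerate}
\end{lemma}

Let $\pi/2<\vartheta<\pi$, $R\ge1$, and $0<\alpha'<1$. A holomorphic function $X$ on $S(\vartheta,R)$ with $|X|\le M|s|^{\alpha'-1}$ is the Laplace transform of the real-analytic function
\begin{equation}\label{contour}
f(t)=\frac1{2\pi i}\int_{\partial S(\vartheta,R)}e^{st}X(s)\d s,\qquad t>0.
\end{equation}
Taking absolute values under the integral gives $|f^{(j)}(t)|\le C_{j,T}Mt^{-\alpha'-j}$ on $(0,T]$.

\begin{lemma}\label{lem:rigid}
Let $X$ be bounded and holomorphic on $S(\vartheta,R)$ with $\vartheta>\pi/2$, and let $0\ne\ell\in L^2(0,T)$. If $\partial_t^{-2}X(\partial_t)\ell=0$ on $(0,T)$, then $X=0$.
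\end{lemma}
\begin{proof}
Let $\hat f=s^{-2}X$, so that $f*\ell=0$ on $(0,T)$. By Titchmarsh's convolution theorem, $f$ and $\ell$ vanish on initial intervals whose lengths add up to at least $T$. Hence $f$ vanishes near $0$. Since $f$ is real-analytic by \eqref{contour}, it vanishes identically.
\end{proof}

Finally, let $\mathbf p\in L^2(\omega)^2$ satisfy $\av{\mathbf p}_\omega=0$ and $\av{\mathbf p\cdot y^\perp}_\omega=0$. For $\bfv\in H^1(\Omega_h)^3$, the function $d(x_1)=\av{\mathbf p\cdot(v_2,v_3)}_\omega$ does not change if a rigid motion is added to $\bfv$. By the rescaled Korn and trace inequalities, $|d(x_1)|^2$ is therefore at most $Ch^2$ times the mean of $|\eps(\bfv)|^2$ over any piece of the beam of length $h$ that contains the section. Consequently,
\begin{equation}\label{section}
\|d\|_{L^2(0,1)}\lesssim h\|\eps(\bfv)\|,\qquad |d(1)|\lesssim h^{1/2}\|\eps(\bfv)\| .
\end{equation}

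\section{The boundary layer problem}\label{sec:layer}
Away from the clamp, extension and bending deform the cross-sections by multiples of
\[
\bfP^\e(y)=(0,y_2,y_3),\qquad \bfP^\b(y)=\bigl(0,\tfrac12(y_2^2-y_3^2),y_2y_3\bigr).
\]
The clamp suppresses these deformations. To describe this, let $\Pi=(0,\infty)\times\omega$, with points $(\xi,y)$, and let $\cV=\{\bfv\in H^1_{\rm loc}(\overline\Pi)^3:\eps(\bfv)\in L^2(\Pi)\}$. The subspace $\cV_0$ of fields that vanish at $\xi=0$ is a Hilbert space with norm $\|\eps(\bfv)\|_{L^2(\Pi)}$. For $\nu\in\cD$, the numbers $(1+\nu)^{-1}$ and $(1-2\nu)^{-1}$ lie in a common open half-plane with $0$ on its boundary. Hence there is a unique $\bfZ^i=\bfZ^i_\nu\in\cV$ with
\begin{equation}\label{layer}
\bfZ^i|_{\xi=0}=\bfP^i,\qquad \int_\Pi\Cn\eps(\bfZ^i):\eps(\bfv)=0\quad\text{for all }\bfv\in\cV_0 .
\end{equation}
The layer energies
\[
\beta_i(\nu)=\frac{\nu^2}{|\omega|}\int_\Pi\Cn\eps(\bfZ^i):\eps(\bfZ^i),\qquad i\in\{\e,\b\},
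\]
are holomorphic on $\cD$, and $\beta_i(0)=\beta_i'(0)=0$.

\begin{lemma}\label{lem:layer}
Let $\bfB^i(x)=h\bfZ^i(x/h)$ on $\Omega_h$. Uniformly for $\nu$ in compact subsets of $\cD$ and for $\bfv\in V_h$,
\begin{gather*}
\|\eps(\bfB^i)\|\lesssim h^{1/2},\qquad \|\bfB^\e\|\lesssim h,\qquad \|\bfB^\b\|\lesssim1,\\
\nu^2\av{\Cn\eps(\bfB^i):\eps(\bfB^i)}=h\beta_i(\nu)+O(e^{-c/h}),\qquad
|\av{\Cn\eps(\bfB^i):\eps(\bfv)}|\lesssim e^{-c/h}\|\eps(\bfv)\| .
\end{gather*}
\end{lemma}
\begin{proof}
We argue as in~\cite{Toupin}. Let $E_n=\int_{\xi>n}|\eps(\bfZ)|^2$ and $\Pi_n=(n,n+1)\times\omega$. By Korn's inequality, there is a rigid motion $\bfr_n$ with $\|\bfZ-\bfr_n\|^2_{H^1(\Pi_n)}\lesssim E_n-E_{n+1}$. We test \eqref{layer} with $\chi(\xi)\overline{(\bfZ-\bfr_n)}$, where $\chi$ rises linearly from $0$ to $1$ across $\Pi_n$ and is constant on either side. This gives $E_{n+1}\lesssim E_n-E_{n+1}$, so $E_n\lesssim e^{-cn}$.

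Korn's inequality on two adjacent slabs shows that $\bfr_{n+1}-\bfr_n$ is exponentially small on $\Pi_n$. Rigid motions are affine, so $\bfr_n$ converges to a rigid motion $\bfr$, and $\|\bfZ-\bfr\|_{H^1(\Pi_n)}\lesssim e^{-cn}$. In particular, $\|\bfZ\|_{L^2(\Pi_n)}\lesssim1+n$. By uniqueness, $\bfZ^\e$ commutes with both reflections of $\omega$. So does its limit $\bfr$, which is therefore a constant multiple of $\bfe_1$. Thus $\|\bfZ^\e\|_{L^2(\Pi_n)}\lesssim1$. Rescaling proves all claims but the last.

For the last claim, rescale $\bfv$ to $(0,1/h)\times\omega$. Let $\bfr$ now be its rigid approximation on the last slab of unit length, and let $\chi$ rise from $0$ to $1$ across that slab. The field $\bfv-\chi(\bfv-\bfr)$, continued by $\bfr$, belongs to $\cV_0$ and contributes nothing by \eqref{layer}. The rest $\chi(\bfv-\bfr)$ is supported in the last slab. Its strain is controlled by that of $\bfv$, and the $L^2$ norm of $\eps(\bfZ)$ on this slab is $O(e^{-c/h})$.
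\end{proof}

The following property is the source of the twin.

\begin{proposition}\label{prop:fold}
On $(-1,\frac12)$ we have $\beta_\e''>0$, and $\beta_\e(\nu)\to\infty$ as $\nu\to-1$. Consequently, there is a unique $\nu_*\in(-1,\frac12)\setminus\{\nu_\infty\}$ with $\beta_\e(\nu_*)=\beta_\e(\nu_\infty)$. It satisfies
\[
\nu_*<0,\qquad \beta_\e'(\nu_*)<0<\beta_\e'(\nu_\infty).
\]
\end{proposition}
\begin{proof}
We work in the real space of square-integrable symmetric tensor fields on $\Pi$. Let $\mathsf P$ be the orthogonal projection onto $\Sigma=\eps(\cV_0)^\perp$. The field $\bm\eta=\mathsf P\eps(\bfZ_\nu^\e)$ does not depend on $\nu$. It is nonzero, since otherwise $\bfP^\e$ would be the trace of a rigid motion.

We have $\Cn^{-1}=1+\nu\mathsf Q$, where $\mathsf Q\bm\sigma=\bm\sigma-\mathbb I\tr\bm\sigma$ has the eigenvalues $1$ and $-2$. By \eqref{layer}, the stress $\bm\sigma=\Cn\eps(\bfZ^\e)$ lies in $\Sigma$, and $(1+\nu\mathsf{PQ})\bm\sigma=\bm\eta$. The operator $\mathsf{PQ}$ is self-adjoint on $\Sigma$, with spectrum in $[-2,1]$. Since $\int_\Pi\bm\sigma:\eps(\bfZ^\e)=\int_\Pi\bm\sigma:\bm\eta$, the spectral theorem provides a nonzero measure $\mu\ge0$ with
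\[
\beta_\e(\nu)=\int_{[-2,1]}\frac{\nu^2\d\mu(\lambda)}{1+\nu\lambda},\qquad
\beta_\e''(\nu)=\int_{[-2,1]}\frac{2\d\mu(\lambda)}{(1+\nu\lambda)^3}>0 .
\]

Suppose that $\beta_\e$ stays bounded along a sequence $\nu\to-1$. Then $\eps(\bfZ_\nu^\e)$ is bounded and $\eps_d(\bfZ^\e_\nu)\to0$ in $L^2(\Pi)$. A weak limit $\bfZ\in\cV$ has trace $\bfP^\e$ and satisfies $\eps_d(\bfZ)=0$. In three dimensions, the solutions of this equation are the conformal Killing fields, which are polynomials of degree at most two. Since $\eps(\bfZ)\in L^2(\Pi)$, it follows that $\eps(\bfZ)=0$. This is impossible, again because $\bfP^\e$ is not the trace of a rigid motion. The remaining claims follow from strict convexity and $\beta_\e(0)=\beta_\e'(0)=0$.
\end{proof}

\section{Analysis of the tip displacements}\label{sec:forward}
In this section, we expand $\Phi_h$ to first order in $h$. The limit problem for bending is the Euler--Bernoulli equation
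\begin{equation}\label{EB}
w''''+\zeta w=0,\qquad w(0)=w'(0)=w''(1)=0,\quad w'''(1)=-1 .
\end{equation}
We define the meromorphic functions
\[
\phi(\zeta)=w(1),\qquad \psi(\zeta)=w''(0)^2,\qquad D(\zeta)=(\zeta\phi(\zeta))',\qquad A(\zeta)=\frac{\psi(\zeta)}{D(\zeta)} .
\]
The following facts are proved in the appendix.

\begin{lemma}\label{lem:EB}
Let $\vartheta<\pi$, $\gamma>0$, and $q=|\zeta|^{1/4}$. On $S(\vartheta,\gamma)$,
\[
\|w^{(j)}\|_{L^2(0,1)}\lesssim q^{j-7/2}\quad(0\le j\le4),\qquad |w''(0)|\lesssim e^{-cq},\qquad |w'''(0)|\lesssim1 .
\]
As $\zeta\to\infty$ in this sector, $\phi\sim\sqrt2\,\zeta^{-3/4}$, $D\sim\frac14\sqrt2\,\zeta^{-3/4}$, and $A=O(e^{-cq})$. In contrast, there are real numbers $\zeta_j\to-\infty$ with $A(\zeta_j)=4$.
\end{lemma}

\begin{proposition}\label{prop:exp}
Let $p=h\sqrt\zeta$. For fixed $\gamma$, uniformly for $(\zeta,\nu),(\zeta,\tilde\nu)\in\cP_\gamma$,
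\begin{align}
&\Phi_h^\e(\zeta,\nu)=1-h\beta_\e(\nu)+O(h^{3/2}|\zeta|),\label{expe}\\
&\Phi_h^\b(\zeta,\nu)=\phi(\zeta)-h\psi(\zeta)\beta_\b(\nu)+O(h^{3/2}),\label{expb}\\
&|\Phi_h^i(\zeta,\nu)|\lesssim1,\qquad |\Phi^i_h(\zeta,\nu)-\Phi^i_h(\zeta,\tilde\nu)|\lesssim h|\nu-\tilde\nu| .\label{lip}
\end{align}
Furthermore, there are $C$ and $m_0$, independent of $\gamma$, such that on $\cP_\gamma$
\begin{equation}\label{crude}
\Bigl|\Phi_h^\e-\frac{\tanh p}p\Bigr|+|\Phi_h^\b-\phi|\le Ch\,(\gamma^{-1}+|\zeta|)^{m_0}.
\end{equation}
\end{proposition}
\begin{proof}
In each experiment we choose a rod field $\bfU$ and a layer $\bfW$ with $\bfU+\bfW\in V_h$. Let $\cR=\fa(\bfU,\cdot)-L$, and let $\varrho$ be the norm of $\cR+\fa(\bfW,\cdot)$ on $(V_h,\en{\cdot})$. The error $\mathbf z=\bfU+\bfW-\bfv_h$ satisfies $\en{\mathbf z}\lesssim\varrho$. Expanding $\fa(\mathbf z,\mathbf z)$ and using the symmetry of $\fa$, we obtain
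\begin{equation}\label{var}
\Phi_h=2L(\bfU)-\fa(\bfU,\bfU)-\fa(\bfW,\bfW)-2\cR(\bfW)+O(\varrho^2).
\end{equation}
We estimate $\cR(\bfv)$ for all $\bfv\in H^1(\Omega_h)^3$ with $v_1|_{x_1=0}=0$. This covers both $V_h$ and $\bfW$. We also use that $\Cn\operatorname{diag}(1,-\nu,-\nu)=\bfe_1\otimes\bfe_1$.

\medskip\noindent\emph{Extension.} Let $g(x_1)=\sinh(px_1)/(p\cosh p)$, so that $g''=p^2g$, $g(0)=0$, and $g'(1)=1$. Since $\Re p\gtrsim|p|$, we have
\[
\|g''\|+|p|\,\|g'\|\lesssim|p|^{1/2},\qquad |g'(0)|\lesssim e^{-c|p|}.
\]
We take
\[
\bfU=g\,\bfe_1-\nu hg'\,\bfP^\e,\qquad \bfW=\nu g'(0)\bfB^\e .
\]
The strain of $\bfU$ is $g'\operatorname{diag}(1,-\nu,-\nu)$ plus off-diagonal entries of size $O(h|g''|)$. Integration by parts gives $\av{g'\partial_1v_1+p^2gv_1}=L^\e(\bfv)$. Therefore
\[
|\cR(\bfv)|\lesssim h\bigl(\|g''\|+|p|\,\|g'\|\bigr)\en{\bfv}\lesssim h|p|^{1/2}\en{\bfv}.
\]
Moreover, $L^\e(\bfU)=g(1)$ and $\fa(\bfU,\bfU)=g(1)+O(h^2|p|)$. By Lemma~\ref{lem:layer},
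\[
\en{\bfW}\lesssim h^{1/2}e^{-c|p|},\qquad \fa(\bfW,\bfW)=hg'(0)^2\beta_\e(\nu)+O(h^2),
\]
and $|\fa(\bfW,\bfv)|\lesssim h\en{\bfv}$ on $V_h$. Now \eqref{var} yields
\begin{equation}\label{expe2}
\Phi_h^\e=\frac{\tanh p}p-\frac{h\beta_\e(\nu)}{\cosh^2p}+O(h^{3/2}+h^2|p|).
\end{equation}
Since $|p|^2=h^2|\zeta|$, this implies \eqref{expe}. It also shows that $\Phi^\e_h=\tanh p/p+O(h)$ for $|p|\le1/h$. For $|p|\ge1/h$ the same holds because both terms are $O(1/|p|)$. Indeed,
\[
|L^\e(\bfv)|^2\le2\|v_1\|\,\|\partial_1v_1\|\le|p|^{-1}\en{\bfv}^2\qquad\text{on }V_h .
\]

\medskip\noindent\emph{Bending.} Assume first that $q\le1/h$. We take
\[
\bfU=h^{-1}w\,\bfe_2-y_2w'\,\bfe_1+\nu hw''\,\bfP^\b,\qquad \bfW=-\nu w''(0)\bfB^\b .
\]
The strain of $\bfU$ is $-y_2w''\operatorname{diag}(1,-\nu,-\nu)$ plus off-diagonal entries of size $O(h|w'''|)$. With $v_\circ(x_1)=\av{v_2}_\omega$, we thus have
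\begin{multline*}
\cR(\bfv)=-\av{y_2w''\partial_1v_1}+\zeta h\int_0^1wv_\circ-hv_\circ(1)\\
+O\bigl(h\|w'''\|+q^2h\|w'\|+q^2h^2\|w''\|\bigr)\en{\bfv}.
\end{multline*}
Let $\bm\tau=(\tau_2,\tau_3)\in\nabla H^1(\omega)$ be determined by the Neumann problem
\[
\av{\bm\tau\cdot\nabla f}_\omega=\av{y_2f}_\omega\quad\text{for all }f\in H^1(\omega).
\]
The choices $f=y_2,y_3$ give $\av{\bm\tau}_\omega=(1,0)$, and the symmetry in $y_3$ gives $\av{\bm\tau\cdot y^\perp}_\omega=0$. We set $v_\tau(x_1)=\av{\bm\tau\cdot(v_2,v_3)}_\omega$. Then \eqref{section} applies to $d=v_\tau-v_\circ$. Summing over $j=2,3$ and using $\partial_jv_1=2\eps_{1j}(\bfv)-\partial_1v_j$ and \eqref{EB}, we find
\begin{align*}
-\av{y_2w''\partial_1v_1}&=\av{y_2w'''v_1}=h\av{w'''\tau_j\partial_jv_1}\\
&=2h\av{w'''\tau_j\eps_{1j}(\bfv)}+hv_\tau(1)+hw'''(0)v_\tau(0)-\zeta h\int_0^1wv_\tau .
\end{align*}
The first three terms of $\cR(\bfv)$ therefore add up to
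\[
2h\av{w'''\tau_j\eps_{1j}(\bfv)}+hd(1)-\zeta h\int_0^1wd+hw'''(0)v_\tau(0).
\]
By \eqref{section} and Lemma~\ref{lem:EB},
\[
|\cR(\bfv)|\lesssim\bigl(hq^{-1/2}+h^{3/2}+h^2q^{1/2}\bigr)\en{\bfv}+h|v_\tau(0)|\lesssim h\en{\bfv}+h|v_\tau(0)| .
\]
Here $v_\tau(0)=0$ for $\bfv\in V_h$, and $v_\tau(0)=O(h)$ for $\bfv=\bfW$. Next, $L^\b(\bfU)=w(1)$ and $\int_0^1(w''^2+\zeta w^2)=w(1)$. The other terms of $\fa(\bfU,\bfU)$ are bounded by a multiple of
\[
h^2\|w'''\|^2+q^4h^2\bigl(\|w\|\,\|w''\|+\|w'\|^2+h^2\|w''\|^2\bigr)\lesssim h^2 .
\]
Finally, Lemma~\ref{lem:layer} and $|w''(0)|\lesssim e^{-cq}$ give
\[
\en{\bfW}\lesssim h^{1/2},\qquad \fa(\bfW,\bfW)=h\psi\beta_\b+O(h^2),
\]
and $|\fa(\bfW,\bfv)|\lesssim h\en{\bfv}$ on $V_h$. Inserting these estimates into \eqref{var} proves \eqref{expb} for $q\le1/h$.

If $q\ge1/h$, then $\phi$ and $\psi$ are $O(h^3)$. Since $\mathsf C_0$ is the identity and $\en{\cdot}$ increases with $|\zeta|$,
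\[
|\Phi_h^\b(\zeta,\nu)|\lesssim\sup_{\bfv\in V_h}\frac{|L^\b(\bfv)|^2}{\en{\bfv}^2}=\Phi^\b_h(|\zeta|,0)\le\Phi_h^\b(h^{-4},0)\lesssim h^{3/2}
\]
by the case already treated. Thus \eqref{expb} holds on all of $\cP_\gamma$.

\medskip\noindent\emph{Dependence on $\nu$.} We have shown that $\Phi^i_h$ is a bounded function independent of $\nu$, plus $O(h)$. This also holds on $\cP_{\gamma/2}$, which contains a $\nu$-disc of fixed radius around each point of $\cP_\gamma$. Cauchy's estimate gives \eqref{lip} for small $|\nu-\tilde\nu|$. Otherwise \eqref{lip} follows from the $O(h)$ bound itself.

\medskip\noindent\emph{Dependence on $\gamma$.} We repeat the computation with $\bfZ^i$ replaced by $\max\{1-\xi,0\}\bfP^i$, so that $\|\eps(\bfB^i)\|+\|\bfB^i\|\le Ch^{1/2}$. Let $M$ stand for any bound of the form $C(\gamma^{-1}+|\zeta|)^{m}$. The continuity constant and the inverse coercivity constant of $\fa$ are at most $M$, and so is $|\nu|$. Since $1$ and $\zeta$ lie in a common cone, the Lax--Milgram lemma and the equations for $g$ and $w$ give $\|g\|_{H^2}+\|w\|_{H^4}\le M$. The formulas above then show, without restriction on $p$ or $q$, that
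\[
\en{\bfW}+\varrho\le Mh^{1/2},\qquad |\cR(\bfW)|\le Mh^{3/2}.
\]
They also show that $2L(\bfU)-\fa(\bfU,\bfU)$ differs from $g(1)$ or $w(1)$, respectively, by at most $Mh^2$. Now \eqref{var}, whose remainder is at most $M\varrho^2$, gives \eqref{crude}.
\end{proof}

\section{Estimation of completely monotone kernels}\label{sec:inverse}
We first show that one kernel always fits both experiments up to $O(h)$. This applies, in particular, to all sums of decaying exponentials with positive weights.

\begin{proposition}\label{prop:one}
There is an integer $m$ with the following property. If $\bfk$ and $\tilde\bfk$ are pairs of completely monotone kernels with the same function $J$, then
\[
\|F_h(\bfk)-F_h(\tilde\bfk)\|_{L^2(0,T)}\lesssim h\|\ell\|_{H^m(0,T)}
\]
whenever $\ell^{(j)}(0)=0$ for $0\le j<m$. For every $\bfk$, there is such a pair of the form $\tilde\bfk=(G_0,K_0)\,k$ with a single kernel $k$. For pairs in $\cK_\Lambda$ with the same $J$, and all $\ell\in L^2(0,T)$, we have
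\begin{equation}\label{sameJ}
\|F_h(\bfk)-F_h(\tilde\bfk)\|_{L^2(0,T)}\lesssim h\sup_{\Re s\ge1}|\nu-\tilde\nu|\;\|\ell\|_{L^2(0,T)},
\end{equation}
with a constant that is uniform on $\cK_\Lambda$.
\end{proposition}
\begin{proof}
The two pairs have the same $\zeta$. By Lemma~\ref{lem:moduli}(i) and \eqref{crude}, their symbols $H_h$ differ by $O(h|s|^{2m_0})$ for $\Re s\ge1$. The first estimate follows from \eqref{planch}. In the same way, \eqref{sameJ} follows from Lemma~\ref{lem:moduli}(ii) and \eqref{lip}.

On $(0,\infty)$ we have $1/J_0\le1/J\le\frac32G$. Together with Lemma~\ref{lem:moduli}(i), this shows that $J_0/J-1$ satisfies \eqref{cbf}. It therefore equals $s\hat k$ with $k$ completely monotone. The pair $(G_0,K_0)k$ has the moduli $(G_0,K_0)J_0/J$ and hence the same $J$.
\end{proof}

We can now identify the critical noise level.

\begin{theorem}\label{thm:threshold}
Let $\bfk^\dagger$ be given by \eqref{truth}, let $T>0$, and let $0\ne\ell\in L^2(0,T)$. Then
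\begin{equation}\label{lower}
\mathcal E_h(\delta)\ge c\min\{1,\delta/h\}\qquad\text{for all }\delta>0,\ 0<h\le1/2 .
\end{equation}
If $h_n\to0$, then $\mathcal E_{h_n}(\delta_n)\to0$ if and only if $\delta_n/h_n\to0$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} We multiply the hydrostatic kernel by $\theta$ and adjust the deviatoric one so that $J$ is unchanged. With $z=s^\alpha$, this means
\begin{equation}\label{family}
K_\theta=K_0+\theta a_2z,\qquad \frac1{G_\theta}=\frac1{G^\dagger}+\frac16\Bigl(\frac1{K^\dagger}-\frac1{K_\theta}\Bigr)=\frac1{G^\dagger}+\frac{(\theta-1)a_2z}{6K^\dagger K_\theta}.
\end{equation}
Fix $\vartheta\in(\alpha\pi,\pi)$. For $|\arg z|\le\vartheta$ and $\theta$ near $1$, all four moduli are comparable to $1+|z|$ in absolute value. Hence $|G_\theta-G^\dagger|\lesssim|\theta-1|\,|z|$. By Cauchy's estimate, the $z$-derivative of this difference is $O(|\theta-1|)$ for $|\arg z|\le\alpha\pi$. The difference is real for $z>0$, so integration along circular arcs gives
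\[
|\Im(G_\theta-G^\dagger)|\lesssim|\theta-1|\,\Im z,\qquad 0\le\arg z\le\alpha\pi .
\]
As $G^\dagger=G_0+a_1z$, the function $G_\theta-G_0$ satisfies \eqref{cbf} for $\theta$ near $1$, and the resulting pair $\bfk_\theta$ belongs to $\cK_\Lambda$. By \eqref{GK}, $|\nu_\theta-\nu^\dagger|\lesssim|\theta-1|$. By \eqref{sameJ}, the data of $\bfk_\theta$ and $\bfk^\dagger$ differ by $O(h|\theta-1|)$. Their hydrostatic kernels differ by $(\theta-1)\kt^\dagger$. Choosing $\theta-1=c\min\{1,\delta/h\}$ proves \eqref{lower} and the ``only if'' part.

\medskip\noindent\emph{Compactness.} Let $h_n\to0$ and $\delta_n/h_n\to0$, and let $\bfk_n\in\cK_\Lambda$ satisfy
\[
\|F_{h_n}(\bfk_n)-F_{h_n}(\bfk^\dagger)\|_{L^2(0,T)}\le\delta_n .
\]
By Lemma~\ref{lem:moduli} and Montel's theorem, every subsequence has a further subsequence along which $(G_n,K_n)$ converges locally uniformly in the cut plane. By \eqref{cbf}, the limit $(G,K)$ belongs to a pair $\bfk\in\cK_\Lambda$. Formula \eqref{contour} and dominated convergence give
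\[
\|\bfk_n-\bfk\|_{L^1(0,T)}\lesssim\int_{\partial S(3\pi/4,1)}\bigl(|G_n-G|+|K_n-K|\bigr)\frac{|\mathrm ds|}{|s|^2}\to0 .
\]
It remains to show that $\bfk=\bfk^\dagger$. We write $\Delta_n$ for the difference between a quantity for $\bfk_n$ and the same quantity for $\bfk^\dagger$, and $\Delta$ for the corresponding difference for $\bfk$.

\medskip\noindent\emph{Leading order.} The function $\zeta\phi(\zeta)$ is Lipschitz on each sector $|\arg\zeta|\le\vartheta<\pi$. Hence the divided differences
\[
D_n=\frac{\zeta_n\phi(\zeta_n)-\zeta^\dagger\phi(\zeta^\dagger)}{\zeta_n-\zeta^\dagger}
\]
are holomorphic and uniformly bounded for $\Re s\ge1$; where $\zeta_n=\zeta^\dagger$, we set $D_n=D(\zeta^\dagger)$. They satisfy $\Delta_n(J\phi)=D_n\Delta_nJ$. Proposition~\ref{prop:exp} now gives, for $\Re s\ge1$,
\begin{equation}\label{diff}
\begin{aligned}
\Delta_nH_{h_n}^\e&=\Delta_nJ-h_n\Delta_n(J\beta_\e)+O(h_n^{3/2}|s|^2),\\
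\Delta_nH_{h_n}^\b&=D_n\Delta_nJ-h_n\Delta_n(J\psi\beta_\b)+O(h_n^{3/2}).
\end{aligned}
\end{equation}
We divide the first line by $s^2$ and apply the corresponding operators to $\ell$. By Plancherel's theorem, bounded pointwise convergence of symbols implies strong convergence of the operators. In the limit, $\partial_t^{-2}(\Delta J)(\partial_t)\ell=0$ on $(0,T)$. Lemma~\ref{lem:rigid} yields $J=J^\dagger$.

\medskip\noindent\emph{First order.} Eliminating $\Delta_nJ$ from \eqref{diff}, we obtain
\[
h_n^{-1}\bigl(\Delta_nH^\b_{h_n}-D_n\Delta_nH^\e_{h_n}\bigr)=D_n\Delta_n(J\beta_\e)-\Delta_n(J\psi\beta_\b)+O(h_n^{1/2}|s|^2).
\]
The operators $D_n(\partial_t)$ are causal and uniformly bounded on $L^2(0,T)$. The left-hand side, applied to $\ell$, is therefore $O(\delta_n/h_n)$ in $L^2(0,T)$. The main term on the right converges boundedly to
\[
J^\dagger\bigl(D(\zeta^\dagger)\Delta\beta_\e-\psi(\zeta^\dagger)\Delta\beta_\b\bigr).
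\]
For some $J_\infty>0$ we have
\begin{equation}\label{zeta}
\zeta^\dagger(s)=J_\infty s^{2-\alpha}\bigl(1+O(|s|^{-\alpha})\bigr)\qquad\text{as }s\to\infty\text{ in the cut plane}.
\end{equation}
The limit is thus bounded and holomorphic on $S(\vartheta,R)$ if $\pi/2<\vartheta<\pi/(2-\alpha)$ and $R$ is large. As before, Lemma~\ref{lem:rigid} shows that it vanishes. By analytic continuation,
\begin{equation}\label{limit}
\beta_\e(\nu)-\beta_\e(\nu^\dagger)=A(\zeta^\dagger)\bigl(\beta_\b(\nu)-\beta_\b(\nu^\dagger)\bigr)
\end{equation}
as meromorphic functions of $s$ in the cut plane.

As $s\to+\infty$, the factor $A(\zeta^\dagger)$ decays faster than any power of $s$. On $[1,\infty)$, the function $\nu$ is continuous with values in a compact subset of $(-1,\frac12)$. By Proposition~\ref{prop:fold}, it converges to $\nu_\infty$ or to $\nu_*$. In the first case, \eqref{limit} and $\beta_\e'(\nu_\infty)\ne0$ give $|\nu-\nu^\dagger|\lesssim|A(\zeta^\dagger)|\,|\nu-\nu^\dagger|$ for large real $s$. Then $\nu=\nu^\dagger$, and $\bfk=\bfk^\dagger$ by \eqref{GK}.

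\medskip\noindent\emph{Exclusion of the second branch.} Suppose that $\nu(s)\to\nu_*$. By Vitali's theorem for the functions $\nu(\lambda s)$, $\lambda\to\infty$, the convergence is uniform in every sector $|\arg s|\le\vartheta<\pi$. Let $\iota$ be the holomorphic function near $\nu_\infty$ with $\iota(\nu_\infty)=\nu_*$ and $\beta_\e\circ\iota=\beta_\e$. We set
\[
d=\nu-\iota(\nu^\dagger),\qquad X=\beta_\b(\iota(\nu^\dagger))-\beta_\b(\nu^\dagger).
\]
For large $|s|$ in each of these sectors,
\begin{equation}\label{dX}
|\Delta\beta_\e|\asymp|d|,\qquad \Delta\beta_\b=X+O(|d|).
\end{equation}
By \eqref{limit}, $d=O(s^{-N})$ on the positive axis for every $N$. The subharmonic function
\[
\log|d|+N\bigl(1-|\arg s|/\vartheta\bigr)\log|s|
\]
is thus bounded above on the boundary of each half of $S(\vartheta,R)$, and it grows at most logarithmically. By the Phragm\'en--Lindel\"of principle, it is bounded above inside. Since $N$ and $\vartheta<\pi$ are arbitrary, $d$ decays faster than any power in every such sector.

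We now evaluate at the resonances of the beam. By \eqref{zeta} and Rouch\'e's theorem, for large $j$ there are points $s_j\to\infty$ with $\zeta^\dagger(s_j)=\zeta_j$ and $\arg s_j\to\pi/(2-\alpha)<\pi$. There $A=4$ by Lemma~\ref{lem:EB}, so \eqref{limit} and \eqref{dX} give $|X(s_j)|\lesssim|d(s_j)|$. But $X$ is a convergent power series in $s^{-\alpha}$. Hence $X=0$.

On the positive axis we then have $|d|\lesssim|A(\zeta^\dagger)|\,|d|$, so $d=0$ for large $s$. By analyticity, $\beta_\e(\nu)=\beta_\e(\nu^\dagger)>0$ on all of $(0,\infty)$. Thus $\nu$ has no zero there and is negative throughout. On the other hand, $G(0+)\ge G_0$, $K(0+)\ge K_0$, and $J(0+)=J^\dagger(0)=J_0$. This forces $G(0+)=G_0$ and $K(0+)=K_0$, so $\nu(0+)=\nu^\dagger(0)>0$. This contradiction completes the proof.
\end{proof}

The ``if'' part rests on compactness and does not provide a rate.

\begin{remark}[On the size of the ambiguity]
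The factor $\theta$ need not be close to $1$. Let $\alpha\le\frac12$ and $(a_1,a_2)=a_0(G_0,K_0)$, so that $\nu^\dagger\equiv\nu_\infty$. With $z=a_0s^\alpha$ and $\theta_0=(1-2\nu_\infty)/3$, formula \eqref{family} becomes
\[
G_\theta=G_0\frac{(1+z)(1+\theta z)}{1+\theta'z},\qquad \theta'=\frac{\theta-\theta_0}{1-\theta_0}.
\]
If $\theta_0<\theta<1/\theta_0$, then $0<\theta'<1+\theta$. For $0\le\arg z\le\pi/2$, the function $r\mapsto\arg(1+rz)$ is increasing and concave on $[0,\infty)$, and hence subadditive. Therefore $0\le\arg G_\theta\le\pi$, and $\bfk_\theta\in\cK_\Lambda$ for a suitable $\Lambda$. For the Poisson ratio $0.3$, the hydrostatic kernel can thus be multiplied by any factor strictly between $2/15$ and $15/2$ while the data change by $O(h)$.
\end{remark}

The loss of the factor $h$ is caused by the choice of the experiments, as the next result shows.

\begin{proposition}\label{prop:torsion}
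In the setting of Theorem~\ref{thm:threshold}, replace $\bfq^\b$ by the twisting load $\bfq^{\rm t}=(0,y^\perp)$, both in \eqref{pde} and in the measurement. Then $\mathcal E_{h_n}(\delta_n)\to0$ whenever $h_n\to0$ and $\delta_n\to0$.
\end{proposition}
\begin{proof}
Let $f\in H^1(\omega)$ be the Saint-Venant warping function, for which $\mathbf t=y^\perp+\nabla f$ is orthogonal to all gradients. We put $I=\av{|y|^2}_\omega$ and $I_{\rm t}=\av{\mathbf t\cdot y^\perp}_\omega=\av{|\mathbf t|^2}_\omega>0$. We use \eqref{var} with $\bfW=0$ and
\[
\bfU=\frac{2(1+\nu)I}{I_{\rm t}}\bigl(\min\{x_1,h\}f(y),\ x_1y^\perp\bigr)\in V_h .
\]
For $x_1>h$, the only nonzero entries of $\Cn\eps(\bfU)$ are the entries $(1,j)$ and $(j,1)$, $j=2,3$, which equal $It_j/I_{\rm t}$. Hence, for $\bfv\in V_h$,
\[
\av{\Cn\eps(\bfU):\eps(\bfv)}=\frac I{I_{\rm t}}\av{\mathbf t\cdot(v_2,v_3)|_{x_1=1}}_\omega+O(h^{1/2})\|\eps(\bfv)\| .
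\]
Estimate \eqref{section} with $\mathbf p=I\mathbf t/I_{\rm t}-y^\perp$ gives $\varrho\lesssim(h|\zeta|)^{1/2}$. Moreover, $L^{\rm t}(\bfU)=2(1+\nu)I^2/I_{\rm t}$ and $\fa(\bfU,\bfU)=L^{\rm t}(\bfU)+O(h|\zeta|)$. By \eqref{GK},
\[
H^{\rm t}_h=\frac{2I^2}{I_{\rm t}\,G}+O(h|s|^2),\qquad\Re s\ge1 .
\]
The compactness and leading order steps in the proof of Theorem~\ref{thm:threshold} only need $h_n,\delta_n\to0$. They now give $J=J^\dagger$ and $G=G^\dagger$, and hence $K=K^\dagger$.
\end{proof}

\section{The auxetic twin}\label{sec:twin}
We excluded the second branch of \eqref{limit} by continuing the moduli to the resonances and to $s=0$, which used complete monotonicity. We now show that this branch does occur otherwise, and that it persists to all orders in $h$. Let
\[
\tilde a_1=a_1\frac{1+\nu_\infty}{1+\nu_*}>a_1,\qquad \tilde a_2=a_2\frac{1-2\nu_\infty}{1-2\nu_*}\in(0,a_2).
\]
These amplitudes correspond to the instantaneous Poisson ratio $\nu_*<0$. For $a_1=a_2$, as in~\cite{KKNRW}, we have $\nu_\infty=2/7$ and $\tilde a_2<\frac37a_2$.

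\begin{theorem}\label{thm:twin}
Let $\bfk^\dagger$ be given by \eqref{truth}. For all sufficiently small $h$, there is a pair $\tilde\bfk_h$ of kernels, real-analytic on $(0,\infty)$ and independent of $T$ and $\ell$, such that the following holds for every $T>0$, with the same constants $G_0$ and $K_0$.
\begin{enumerate}
\item[(i)] For $j\ge0$ and $0<t\le T$,
\[
\Bigl|\partial_t^j\Bigl(\tilde\bfk_h(t)-(\tilde a_1,\tilde a_2)\frac{t^{-\alpha}}{\Gamma(1-\alpha)}\Bigr)\Bigr|\le C_{j,T}\,t^{-\alpha-j}\bigl(t^{\alpha/2}+h^{1/5}\bigr).
\]
In particular, both components of $\tilde\bfk_h-\bfk^\dagger$ stay bounded away from zero in $L^1(0,T)$ as $h\to0$.
\item[(ii)] For every $\ell\in L^2(0,T)$,
\[
\|F_h(\tilde\bfk_h)-F_h(\bfk^\dagger)\|_{L^2(0,T)}\lesssim h^{1+\alpha/32}\|\ell\|_{L^2(0,T)} .
\]
\item[(iii)] If $\ell\in C^\infty[0,T]$ vanishes at $t=0$ together with all its derivatives, then
\[
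\|F_h(\tilde\bfk_h)-F_h(\bfk^\dagger)\|_{L^2(0,T)}=O(h^N)\qquad\text{for every }N .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We first match the three-dimensional symbols exactly on a large range of frequencies, and then continue the moduli to all frequencies.

Fix $\pi/2<\vartheta_2<\vartheta_1<\pi/(2-\alpha)$. By \eqref{zeta}, there are $\gamma,r>0$ and $R\ge1$ such that $((1+z)\zeta^\dagger(s),\nu)\in\cP_\gamma$ whenever $s\in S(\vartheta_1,R)$, $|z|\le r$, and $\nu$ is within distance $r$ of $\nu_*$ or $\nu_\infty$. We enlarge $R$ when needed, independently of $h$. For $\mathbf x=(\eta,\nu)\in\C^2$ within distance $r$ of $\mathbf x_*=(0,\nu_*)$, we set
\[
\mathcal H_h^i(s,\mathbf x)=(1+h\eta)J^\dagger\,\Phi^i_h\bigl((1+h\eta)\zeta^\dagger,\nu\bigr)-J^\dagger\,\Phi_h^i(\zeta^\dagger,\nu^\dagger).
\]
This is the change of the symbol when $(J^\dagger,\nu^\dagger)$ is replaced by $((1+h\eta)J^\dagger,\nu)$. By \eqref{lip} and Cauchy's estimate in the variable $z=h\eta$,
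\begin{equation}\label{Hbound}
|\mathcal H_h(s,\mathbf x)|\lesssim h|J^\dagger|\lesssim h|s|^{-\alpha}.
\end{equation}

\medskip\noindent\emph{Exact matching.} Let
\[
\Psi_h=\frac1{hJ^\dagger}\Bigl(\mathcal H_h^\e,\ \frac{\mathcal H_h^\b}{D(\zeta^\dagger)}\Bigr).
\]
We have $(1+h\eta)\phi((1+h\eta)\zeta^\dagger)=\phi(\zeta^\dagger)+h\eta D(\zeta^\dagger)+O(h^2)$, and $1/|D(\zeta^\dagger)|\lesssim|s|^2$. Therefore \eqref{expe} and \eqref{expb} give $\Psi_h=\Psi_0+O(h^{1/2}|s|^2)$, where
\[
\Psi_0(s,\mathbf x)=\Bigl(\eta-\beta_\e(\nu)+\beta_\e(\nu^\dagger),\ \ \eta-A(\zeta^\dagger)\bigl(\beta_\b(\nu)-\beta_\b(\nu^\dagger)\bigr)\Bigr).
\]
In turn, $\Psi_0=\Psi_\infty+O(|s|^{-\alpha})$ with $\Psi_\infty(\mathbf x)=(\eta-\beta_\e(\nu)+\beta_\e(\nu_\infty),\eta)$. By Proposition~\ref{prop:fold}, $\Psi_\infty(\mathbf x_*)=0$ and $\Psi_\infty'(\mathbf x_*)$ is invertible.

Let $\Psi$ be any holomorphic map that is uniformly close enough to $\Psi_\infty$ on $|\mathbf x-\mathbf x_*|\le r$. By Cauchy's estimate, $\mathbf x\mapsto\mathbf x-\Psi_\infty'(\mathbf x_*)^{-1}\Psi(\mathbf x)$ is a contraction of a fixed ball around $\mathbf x_*$ of radius at most $r/4$. Hence $\Psi$ has exactly one zero in this ball. The zero depends Lipschitz continuously on $\Psi$ and holomorphically on parameters.

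We put $Y=h^{-1/8}$. For large $R$ and small $h$, we obtain holomorphic zeros $\mathbf x_0(s)$ of $\Psi_0$ on $S(\vartheta_1,R)$ and $\mathbf x_h(s)$ of $\Psi_h$ on $S(\vartheta_1,R)\cap\{|s|\le Y\}$. They satisfy
\begin{equation}\label{zeros}
\mathcal H_h(s,\mathbf x_h(s))=0,\qquad |\mathbf x_h-\mathbf x_0|\lesssim h^{1/4},\qquad |\mathbf x_0-\mathbf x_*|\lesssim|s|^{-\alpha}.
\end{equation}
By uniqueness, both functions commute with complex conjugation.

\medskip\noindent\emph{Continuation to all frequencies.} Let $n=\lceil\sqrt{\log Y}\rceil$ and
\[
\chi(s)=1-\bigl(1-\exp(-s^{1/2}Y^{-1/4})\bigr)^n .
\]
For $|\arg s|\le\vartheta_1$, the binomial theorem and the inequality $|1-e^{-z}|\le|z|$, $\Re z\ge0$, give
\[
|\chi(s)|\le2^n\exp(-c|s|^{1/2}Y^{-1/4}),\qquad |1-\chi(s)|\le\bigl(|s|^{1/2}Y^{-1/4}\bigr)^n .
\]
Note that $n\to\infty$ and $2^n=Y^{o(1)}$ as $h\to0$. For every $N$, we thus have $\chi=O(h^N)$ on $|s|=Y$, and $1-\chi=O(h^N)$ for $|s|\le Y^{1/4}=h^{-1/32}$.

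Let $\mathcal C$ be the part of $\partial S(\vartheta_1,R)$ in $\{|z|\le Y\}$, oriented with the sector on its left. For $s\in S(\vartheta_2,2R)$, we define the holomorphic function
\[
\tilde{\mathbf x}_h(s)=\mathbf x_0(s)+\frac1{2\pi i}\int_{\mathcal C}\frac{\chi(z)\,(\mathbf x_h-\mathbf x_0)(z)}{z-s}\d z .
\]
It also commutes with conjugation. Since $|z-s|\gtrsim|z|$ in the integral,
\begin{equation}\label{close}
|\tilde{\mathbf x}_h-\mathbf x_0|\lesssim h^{1/4}2^n\log Y\lesssim h^{1/5}\qquad\text{on }S(\vartheta_2,2R).
\end{equation}
Moreover, $\tilde{\mathbf x}_h(s)\to\mathbf x_*$ as $s\to\infty$. If $|s|\le h^{-1/32}$, we close $\mathcal C$ by the arc $|z|=Y$, which contributes $O(h^N)$. Cauchy's formula then shows that
\begin{equation}\label{match}
|\tilde{\mathbf x}_h-\mathbf x_h|=O(h^N)\qquad\text{for }|s|\le h^{-1/32}\text{ and every }N .
\end{equation}

\medskip\noindent\emph{The kernels.} We write $\tilde{\mathbf x}_h=(\tilde\eta,\tilde\nu)$, put $\tilde J=(1+h\tilde\eta)J^\dagger$, and define $\tilde G$ and $\tilde K$ from $(\tilde J,\tilde\nu)$ by \eqref{GK}. By \eqref{zeros} and \eqref{close},
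\[
(\tilde G-G_0,\tilde K-K_0)=(\tilde a_1,\tilde a_2)s^\alpha+O\bigl(1+h^{1/5}|s|^\alpha\bigr)\qquad\text{on }S(\vartheta_2,2R).
\]
We divide by $s$ and define $\tilde\bfk_h$ by \eqref{contour}. These kernels are real. Since $1\le|s|^{\alpha/2}$, estimating the contour integral gives (i).

\medskip\noindent\emph{The data.} For $\Re s\ge3R$, the symbols of $\tilde\bfk_h$ and $\bfk^\dagger$ differ by $\mathcal H_h(s,\tilde{\mathbf x}_h(s))$. By \eqref{Hbound} and Cauchy's estimate, $\mathcal H_h(s,\cdot)$ is uniformly Lipschitz on $|\mathbf x-\mathbf x_*|\le r/2$. For $|s|\le h^{-1/32}$, the difference is therefore $O(h^N)$ by \eqref{zeros} and \eqref{match}. For $|s|\ge h^{-1/32}$, we use \eqref{Hbound}. In the whole half-plane, the difference is thus $O(h^{1+\alpha/32})$, and also $O(h^N|s|^{32N})$ for every $N$. Now \eqref{planch} gives (ii) and (iii).
\end{proof}

It remains to check that the twin is not ruled out by the usual sign conditions on the observation interval.

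\begin{proposition}\label{prop:monotone}
Let $n\ge2$. Assume that one of the following conditions holds.
\begin{enumerate}
\item[(a)] The time $T$ is sufficiently small, depending on $n$, $\omega$, and the true material.
\item[(b)] The time $T$ is arbitrary, $(a_1,a_2)=a_0(G_0,K_0)$, and $\nu_\infty>0$ is sufficiently small, depending on $n$, $T$, $\omega$, $\alpha$, $a_0$, and $J_0$.
\end{enumerate}
Then, for all sufficiently small $h$, both components $k$ of $\tilde\bfk_h$ satisfy
\begin{equation}\label{monotone}
(-1)^jk^{(j)}(t)\ge c\,t^{-\alpha-j},\qquad 0<t\le T,\quad 0\le j\le n .
\end{equation}
\end{proposition}
\begin{proof}
Case (a) follows from Theorem~\ref{thm:twin}(i). In case (b), $\nu^\dagger\equiv\nu_\infty$, and $J^\dagger=J_0/(1+a_0s^\alpha)$ does not depend on $\nu_\infty$. We denote divided differences by square brackets and consider the equation
\[
\beta_\e[\nu,\nu_\infty]=z\,\beta_\b[\nu,\nu_\infty].
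\]
At $\nu=\nu_\infty=z=0$, both sides vanish, and the $\nu$-derivative of their difference is $\beta_\e''(0)/2>0$. The implicit function theorem gives a holomorphic solution $\nu=\mathcal N(\nu_\infty,z)$ near the origin. Since $\beta_\e'(0)=\beta_\b'(0)=0$, we have $\mathcal N(0,z)=0$ and hence $\mathcal N=O(\nu_\infty)$. For small $\nu_\infty>0$, the number $\mathcal N(\nu_\infty,0)$ is real, so it equals $\nu_*$.

By uniqueness of the zero of $\Psi_0$, the second component $\nu_0(s)$ of $\mathbf x_0(s)$ equals $\mathcal N(\nu_\infty,A(\zeta^\dagger(s)))$ for large $s$. It therefore continues to a sector $S(\vartheta_2,R')$, with $R'$ independent of $\nu_\infty$, and is $O(\nu_\infty)$ there. Let $\tilde\bfk_0$ be the kernels belonging to $(J^\dagger,\nu_0)$. By \eqref{GK}, \eqref{contour}, and \eqref{close},
\[
|\partial_t^j(\tilde\bfk_0-\bfk^\dagger)|\le C\nu_\infty t^{-\alpha-j},\qquad |\partial_t^j(\tilde\bfk_h-\tilde\bfk_0)|\le C(\nu_\infty)h^{1/5}t^{-\alpha-j}
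\]
for $0<t\le T$ and $j\le n$, where the first constant does not depend on $\nu_\infty$. We choose first $\nu_\infty$ and then $h$ small.
\end{proof}

\begin{remark}[On admissibility]
By \eqref{monotone}, the function $k-c't^{-\alpha}$ is positive, decreasing, and convex on $(0,T]$ for small $c'>0$. We continue it along its tangent at $T$ until it reaches zero, and by zero afterwards. The result is nonnegative, nonincreasing, and convex, and hence a kernel of positive type~\cite[Chapter~16]{GLS}. Thus $k$ inherits from $t^{-\alpha}$ the coercivity assumed in~\cite[Section~2]{KKNRW}.

Under (a) or (b), Theorem~\ref{thm:twin}(ii) therefore shows that complete monotonicity in Theorem~\ref{thm:threshold} cannot be replaced by coercivity and monotonicity of any finite order on $(0,T]$. This holds for every load, including the ramp used in~\cite{KKNRW}. For smooth loads, Theorem~\ref{thm:twin}(iii) shows that no method converges uniformly on this larger class at the noise level $\delta=h^N$, however large $N$ is.
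\end{remark}

\appendix
\section{Auxiliary proofs}
\begin{proof}[Proof of Lemma~\ref{lem:moduli}]
By symmetry, let $s=re^{i\varphi}$ with $0\le\varphi\le\vartheta$. We have
\[
G(s)=G_0+\int_{[0,\infty)}\frac{s}{s+\lambda}\d\mu(\lambda),
\]
and likewise for $K$. The integrand has its argument in $[0,\varphi]$, and its modulus is comparable to $r/(r+\lambda)$. In a sector of opening less than $\pi$, the modulus of a sum is comparable to the sum of the moduli. This proves the first two claims of (i) and gives $|J|\asymp|G|^{-1}+|K|^{-1}$.

Let $\Re s\ge1$. Then $1\lesssim|G|,|K|\lesssim r$. Hence $r^{-1}\lesssim|J|\lesssim1$, $|\zeta|\gtrsim1$, and $1\lesssim|GJ|,|KJ|\lesssim r$. The arguments of $G$, $K$, and $s^2$ lie in $[0,2\varphi]$, and $\cos\varphi\ge1/r$. Multiplying these three numbers by $J$ and using \eqref{GK}, we get $(\zeta,\nu)\in\cP_{c/r}$.

Now let $\bfk\in\cK_\Lambda$. The bounds on $|G|$, $|K|$, and $|J|$ follow from the above. The quotient $K/G$ stays in a compact subset of the cut plane, which the M\"obius map $K/G\mapsto\nu$ takes onto $\cD$. For the last claim, it suffices to show that $\arg G$ and $\arg K$ are bounded away from zero if $r\ge1$ and $\pi/4\le\varphi\le\pi/2$. Choose $M$ with $M^\alpha=2\Lambda^2$. Since $G$ is concave on $(0,\infty)$,
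\[
\Im G(s)\gtrsim\int\frac{\lambda r}{(r+\lambda)^2}\d\mu(\lambda)=rG'(r)\ge\frac{G(Mr)-G(r)}{M-1}\ge\frac{\Lambda r^\alpha}{M-1}\gtrsim|G(s)| .
\]
The same argument applies to $K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:EB}]
We test \eqref{EB} with $\bar w$ and use the trace inequality
\[
|w(1)|^2\lesssim q^{-3}\bigl(\|w''\|^2+q^4\|w\|^2\bigr).
\]
This gives the bounds for $j=0$ and $j=2$, and the equation gives the one for $j=4$. The cases $j=1,3$ and the bound on $w'''(0)$ follow by interpolation.

Let $\kappa^4=-\zeta$ and $d(\kappa)=1+\cos\kappa\cosh\kappa$. Solving \eqref{EB} explicitly, we find
\[
\phi=\frac{\sin\kappa\cosh\kappa-\cos\kappa\sinh\kappa}{\kappa^3d(\kappa)}=-\frac{d'(\kappa)}{\kappa^3d(\kappa)},\qquad w''(0)=\frac{\sin\kappa+\sinh\kappa}{\kappa\,d(\kappa)} .
\]
In the sector we choose $\kappa=e^{i\pi/4}\zeta^{1/4}$, so that $\Re\kappa,\Im\kappa\gtrsim q$. Then $w''(0)=O(e^{-cq})$, while $\tan\kappa\to i$ and $\tanh\kappa\to1$. Hence $\phi\sim(i-1)\kappa^{-3}=\sqrt2\,\zeta^{-3/4}$. The asymptotics of $D$, and then the bound on $A$, follow from Cauchy's estimate in a slightly larger sector.

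The function $d$ has infinitely many positive zeros $\kappa_j$. At these points, $\cos\kappa=-1/\cosh\kappa$ and $\sin\kappa=\pm\tanh\kappa$, so that $d'=\mp(\sin\kappa+\sinh\kappa)\ne0$. Since $\zeta\phi=\kappa d'/d$, we have, near $\kappa_j$,
\[
D=\frac{d'^2}{4\kappa^2d^2}+O\Bigl(\frac1{|d|}\Bigr),\qquad \psi=\frac{(\sin\kappa+\sinh\kappa)^2}{\kappa^2d^2}.
\]
Therefore $A(-\kappa_j^4)=4$.
\end{proof}

\end{document}
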